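# Exactly Gaussian Iterates with Constant Stepsize: Unbiased Inference from Markovian and Adaptive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant stepsize, stochastic approximation (SA) converges to a law that is unknown and generally biased. Extrapolation only reduces this bias, so the usual confidence intervals are inconsistent. We show that both defects can be removed exactly in canonical generalized linear models. If the predicted mean in the gradient step is replaced by a suitably drawn label, then $\mathcal N(\theta^*,\alpha\,\mathrm{Id})$ is invariant for every stepsize $\alpha>0$ and every covariate process. For logistic regression with Markovian covariates, we prove geometric convergence and a Central Limit Theorem (CLT) centered at $\theta^*$ at every fixed stepsize. We then run logarithmically many such recursions in series. For adaptively collected data with bounded responses, their average is Gaussian up to polynomially small total variation error, with a known and nearly optimal covariance. This holds without mixing or stationarity, in dimension nearly linear in the sample size. Finally, we prove that some model structure is necessary: no algorithm that forgets its past geometrically is unbiased for general Markovian linear SA.

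## 1 Introduction

Constant stepsizes are popular in SA because they are easy to tune and the iterates quickly forget their initialization. Huo, Chen and Xie [1] proposed to exploit this fast mixing for inference with linear SA (LSA) and Markovian data. They prove a CLT for the averaged iterates, estimate its covariance by batch means, and reduce the bias by Richardson–Romberg (RR) extrapolation.

Their CLT is centered at the stationary mean of the iterates rather than at the target $\theta^*$. At a fixed stepsize, any remaining bias eventually exceeds the width of the confidence interval (CI). They identify three linear settings in which the bias vanishes. They also experiment with logistic regression on autoregressive covariates, which their theory does not cover. In that experiment, coverage at stepsize $0.2$ without extrapolation falls to zero.

This leaves a basic question. *Can a recursion with a fixed stepsize give exactly centered inference for a nonlinear model with dependent data?*

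We show that it can, and that even the entire stationary law can be known. For logistic regression, with $\sigma(z)=1/(1+e^{-z})$, the recursion is
$$
\tilde y_t\sim\mathrm{Bernoulli}\Big(\sigma\big(s_t^\top\theta_{t-1}+\alpha\|s_t\|^2(y_t-\tfrac12)\big)\Big),\qquad \theta_t=\theta_{t-1}+\alpha s_t(y_t-\tilde y_t).\tag{1.1}
$$
A step costs the same as a step of stochastic gradient descent (SGD). Our contributions are as follows.

- **Exact law.** The law $\mathcal N(\theta^*,\alpha\,\mathrm{Id})$ is invariant for every stepsize and any dependence among the covariates (Theorem 3.1). A related update has the same property in linear regression with bounded responses and unknown noise distribution (Proposition 5.3).
- **Consistency at every stepsize.** The averaged iterates of (1.1) satisfy a CLT centered at $\theta^*$ (Theorem 3.2). This covers the logistic model with Gaussian autoregressive covariates used in [1].
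- **Efficiency with adaptive data.** Passing the synthetic labels through $K\asymp\log n$ recursions yields an estimator that is Gaussian in total variation, with covariance within a factor $1+O(\varepsilon)$ of the information bound. A sample size of order $d\,\mathrm{polylog}(n)$ suffices, even when the covariates react to past responses (Theorem 5.1 and Corollary 5.2).
- **A converse.** For general Markovian LSA, geometric forgetting and zero bias are incompatible, whatever the algorithm (Theorem 5.4).

### 1.1 Related Work

The bias of constant-stepsize SA is studied in [2, 3, 4]. Recent work gives moment bounds, functional CLTs and strong approximations for RR extrapolation [5, 6, 7]. In these results the limit is centered at a biased point unless the stepsize decreases with the horizon. Gaussian approximations to the stationary law likewise require $\alpha\to0$ [8, 9]. Babichev and Bach [10] mitigate the bias in generalized linear models by averaging predictions instead of parameters.

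For adaptively collected data, asymptotically normal estimators are constructed in [11, 12]. In growing dimension, even with independent data, plug-in inference for a single functional can require $n\gg d^2$, and the jackknife is known to work for $n\gg d^{3/2}$ [13]. Theorem 5.1 treats adaptivity and nearly linear dimension together, and it controls the law of the whole vector.

Several of our ingredients have precedents.

- The one-step identity in Lemma A.1 is a Gaussian version of the canonical demon method [14], in which an auxiliary variable trades sufficient statistics with fresh independent samples.
- Brinkhuis and Maris [15] and Bolsinova et al. [16] modify Elo ratings so that they have a known invariant law. These are the closest statistical antecedents of (1.1).
- Simulated labels also appear in contrastive divergence [17].
- The product form for recursions in series is an analogue of Burke's theorem [18].
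- Reading adaptive data backward is related to decorrelation [11] and reverse experience replay [19].

We claim no novelty for these principles. What we add is their use for regression with arbitrarily dependent covariates, and the convergence, efficiency and impossibility theorems.

## 2 Problem Setup

We observe covariates $s_t\in\mathbb R^d$ and responses $y_t\in\mathbb R$. The model is an exponential family with density $p(y\mid\eta)=e^{\eta y-\psi(\eta)}$ with respect to a measure $h$, where $\psi$ is finite on $\mathbb R$. Logistic, binomial and Poisson regression are examples. Write $\eta_t=s_t^\top\theta^*$ and $I_t=\psi''(\eta_t)$.

**Assumption 1.** Given $s_t$ and $\mathcal H_t:=\sigma\big((s_u,y_u):u>t\big)$, the response $y_t$ has density $p(\cdot\mid\eta_t)$.

This holds in two important cases.

1. The covariates form an arbitrary process, and the responses follow the model independently given the covariates.
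2. Each covariate is chosen using all earlier observations, each response follows the model given its covariate and the earlier observations, and the sample is *numbered from the last observation to the first*.

The sufficient condition for zero bias in [1, 2] conditions on later data in the same way.

Fix a stepsize $\alpha>0$, a positive definite preconditioner $\Gamma$, and a number of stages $K\ge1$. Put $G=\alpha\Gamma$ and $a_t=s_t^\top Gs_t$. Let
$$
q_t(y\mid z)\propto\exp\big(zy-a_ty^2/2\big)
$$
be a probability density with respect to $h$. Draw $\theta_0^1,\dots,\theta_0^K$ independently from $\mathcal N(m,G)$, independently of the data, where $m$ is a starting point. At time $t$, set $y_t^0=y_t$, and for $k=1,\dots,K$ perform
$$
y_t^k\sim q_t\big(\cdot\mid s_t^\top\theta_{t-1}^k+a_ty_t^{k-1}\big),\qquad \theta_t^k=\theta_{t-1}^k+Gs_t\,(y_t^{k-1}-y_t^k).\tag{2.1}
$$
Each stage treats the label drawn by the previous stage as data. When $K=1$ we write $\theta_t=\theta_t^1$. For the logistic model with $K=1$ and $\Gamma=\mathrm{Id}$, the recursion is (1.1). We write $\|x\|_M^2=x^\top Mx$.

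The next assumption is used only for convergence at a fixed stepsize.

**Assumption 2.** We have $s_t=s(x_t)$, where $(x_t)$ is a stationary Markov chain with kernel $P$ and stationary law $\pi$. On mean-zero functions in $L^2(\pi)$, the norm of $P$ is at most $\rho<1$. Given the chain, the responses are independent, and the law of $y_t$ is a fixed function of $x_t$. The law of $s_t$ has a finite sixth moment and dominates a positive multiple of Lebesgue measure on a ball around the origin.

A stationary Gaussian AR(1) process with nondegenerate innovations satisfies the conditions on the covariates. The last condition prevents the iterates from being confined to a translate of a lattice.

## 3 Exact Law and Central Limit Theorem

**Theorem 3.1 (Exact law).** *Under Assumption 1, let $m=\theta^*$. For every $\alpha>0$, $K\ge1$ and $t\ge0$, the iterates $\theta_t^1,\dots,\theta_t^K$ are independent with law $\mathcal N(\theta^*,\alpha\Gamma)$, and they are independent of $\mathcal H_t$.*

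The proof is in Appendix B.1. The theorem needs no mixing, moment or stepsize condition, and the covariance contains no unknown quantity.

Since $\theta^*$ is unknown, we must also show that other starting points are forgotten. For the logistic model with $K=1$, let $\bar q_t=\sigma(s_t^\top\theta_{t-1}+a_t(y_t-\frac12))$ be the conditional mean of $y_t^1$. Let $H=\mathbb E[I_ts_ts_t^\top]$ be the Fisher information. For a fixed matrix $\Xi$, define
$$
\vartheta_t=\theta_{t-1}+\Xi\,s_t(y_t^1-\bar q_t).
$$
The second term is an optional control variate with mean zero.

**Theorem 3.2 (CLT).** *Consider logistic regression under Assumptions 1–2, with $K=1$. The following hold for every $\alpha>0$ and every $m$.*

*(a) There is $\delta_\alpha>0$ such that*
$$\chi^2\big(\mathcal L(\theta_t)\,\|\,\mathcal N(\theta^*,G)\big)\le\exp\big(\|m-\theta^*\|_{G^{-1}}^2\big)(1-\delta_\alpha)^t.$$

*(b) As $T\to\infty$, the process $r\mapsto T^{-1/2}\sum_{t\le Tr}(\vartheta_t-\theta^*)$ on $[0,1]$ converges weakly to a Brownian motion with some covariance $\Sigma_{\alpha,\Xi}$. The matrix $\Sigma_{\alpha,0}$ is positive definite.*

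*(c) As $\alpha\to0$, we have $\Sigma_{\alpha,H^{-1}}=H^{-1}+O(\sqrt\alpha)$.*

The proof is in Appendix B.2. Unlike the CLT in [1], this one is centered at $\theta^*$, has no stepsize threshold, and allows unbounded covariates. By (c), the noise from the synthetic labels can be cancelled. Thus a stepsize independent of $T$ gives exact centering with covariance arbitrarily close to the Cramér–Rao bound. By Slutsky's lemma, any consistent estimate may replace $H^{-1}$.

## 4 Statistical Inference Procedure

### 4.1 Batch Means

Run one stage and divide $\vartheta_1,\dots,\vartheta_T$ into a fixed number $b\ge2$ of equal batches. Let $\bar\vartheta_i$ and $\hat v_i$ be the sample mean and sample variance of the $i$-th coordinates of the batch means. Suppose $(\Sigma_{\alpha,\Xi})_{ii}>0$, which always holds for $\Xi=0$. By Theorem 3.2(b), the Student interval
$$
\bar\vartheta_i\pm t_{b-1,\,1-q/2}\sqrt{\hat v_i/b}
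$$
covers $\theta_i^*$ with probability tending to $1-q$, for every stepsize. No extrapolation is needed.

### 4.2 Averaging over Stages

Alternatively, run $K$ stages on $n$ observations and keep only the last iterates. With an independent $Z\sim\mathcal N(0,\mathrm{Id})$, set
$$
\hat\theta=\frac1K\Big(\sum_{k=1}^K\theta_n^k+G^{1/2}Z\Big),\qquad\Sigma_n=\frac{K+1}{K^2}\,G.\tag{4.1}
$$
In equilibrium, $\hat\theta\sim\mathcal N(\theta^*,\Sigma_n)$ exactly. The CI is $\hat\theta_i\pm z_{1-q/2}\sqrt{(\Sigma_n)_{ii}}$, and no covariance has to be estimated. For diagonal $\Gamma$, the memory and the work per observation are $O(Kd)$.

## 5 Theoretical Guarantees

### 5.1 Selecting the Stepsize and the Number of Stages

Adding stages reduces $\Sigma_n$ but delays equilibrium. We show that equilibrium arrives essentially as early as the information in the data allows.

Assume that $h$ is supported in $[0,1]$ and that $n=K^2B$ for an integer $B$. Divide $\{1,\dots,n\}$ into $K^2$ consecutive blocks of length $B$, and write $\bar s_t=\Gamma^{1/2}s_t$. For $\Lambda\ge1$ and $R\ge\sqrt d$, let $\mathcal E$ be the event that $\|\bar s_t\|\le R$ for all $t$ and that every block $\mathcal I$ satisfies
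$$
\frac1B\sum_{t\in\mathcal I}I_t\,\bar s_t\bar s_t^\top\succeq\mathrm{Id},\tag{5.1}
$$
$$
\Big\|\frac1B\sum_{t\in A}\bar s_t\bar s_t^\top\Big\|\le\Lambda\Big(\sqrt{|A|/B}+\frac1K\Big)\quad\text{for all }A\subseteq\mathcal I.\tag{5.2}
$$
Condition (5.1) says that the information per observation is at least $\Gamma^{-1}$ in each block. Condition (5.2) says that no small set of observations dominates a block. The design matrices need not converge.

**Theorem 5.1.** *For $\varepsilon\in(0,\frac12]$ and $\Lambda\ge1$ there is $C=C(\varepsilon,\Lambda)$ with the following property. Suppose that Assumption 1 holds, $n\ge2$, and*
$$
K\ge C\log n,\qquad n\ge CR^2K^4,\qquad\|m-\theta^*\|_{\Gamma^{-1}}^2\le\frac1{CK}.
$$
*Take $\alpha=(1+\varepsilon)K/n$, so that $\Sigma_n=(1+\varepsilon)(1+1/K)\,\Gamma/n$. Then*
$$
\mathrm{TV}\big(\mathcal L(\hat\theta),\,\mathcal N(\theta^*,\Sigma_n)\big)\le e^{-\varepsilon^2K/5}+\mathbb P(\mathcal E^c).
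$$

**Corollary 5.2.** *Keep Assumption 1 and this choice of $\alpha$. Let $\Lambda_0\ge1$, and suppose one of the following.*

*(a) (Adaptive data.) For every $t$ and every unit vector $u$, almost surely,*
$$
\mathbb E\big[e^{(u^\top\bar s_t)^2/\Lambda_0}\mid\mathcal H_t\big]\le2,\qquad\mathbb E\big[I_t\bar s_t\bar s_t^\top\mid\mathcal H_t\big]\succeq(1+\varepsilon)\mathrm{Id}.
$$
*In this case put $t_{\rm mix}=1$.*

*(b) (Markovian data.) The covariates are stationary, their $\beta$-mixing coefficient at lag $\ell$ is at most $e^{1-\ell/t_{\rm mix}}$ for some $t_{\rm mix}\ge1$, and the two inequalities hold without conditioning.*

*There is $C=C(\varepsilon,\Lambda_0)$ such that, if $K\ge C\log n$, $n\ge Ct_{\rm mix}(d+K)K^4$ and $\|m-\theta^*\|^2_{\Gamma^{-1}}\le1/(CK)$, then the total variation distance is at most $2e^{-\varepsilon^2K/5}$.*

The proofs are in Appendices B.3 and B.4.

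Taking $K$ to be a large multiple of $\log n$ makes the error smaller than any prescribed negative power of $n$. The same error bound applies to every confidence region built for the model $\mathcal N(\theta^*,\Sigma_n)$, including simultaneous ones.

In case (b) we may take $\Gamma=(1+\varepsilon)H^{-1}$. Then $\Sigma_n$ is within a factor $(1+\varepsilon)^2(1+1/K)$ of the information bound $H^{-1}/n$. Case (a) includes independent designs with $H=(1+\varepsilon)\Gamma^{-1}$, so its covariance is nearly optimal over that class in the same sense.

Here the stepsize is constant during the run but depends on $n$. The point $m$ and the matrix $\Gamma$ are inputs, and for $K\asymp\log n$ the required accuracy of $m$ is only of order $(\log n)^{-1/2}$. Both may be computed from observations collected before the $n$ used in the run. Theorem 5.1 then applies conditionally on those observations.

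### 5.2 The Scope of Zero Bias

#### 5.2.1 Linear Regression with Unknown Noise

An exact law is also available outside exponential families. Consider linear regression, one of the zero-bias settings of [1], with
$$
|y_t|\le1,\qquad\mathbb E[y_t\mid s_t,\mathcal H_t]=s_t^\top\theta^*.\tag{5.3}
$$
The following update combines slice sampling [20] with the subsampled zig-zag mechanism [21].

With probability $1/2$, or if $s_t=0$, leave the iterate unchanged. Otherwise:

1. Draw independent standard exponentials $E,E'$ and a sign $\chi$ with conditional mean $y_t$.
2. Put $u=s_t^\top\theta_{t-1}/a_t$ and $b=(u^2+2E/a_t)^{1/2}$.
3. Move from $u$ at unit speed in direction $\chi$ for time $E'$, reflecting at $\pm b$. Call the endpoint $u'$.
4. Set $\theta_t=\theta_{t-1}+(u'-u)Gs_t$.

**Proposition 5.3.** *Under (5.3), this update satisfies Theorem 3.1 with $K=1$. If Assumption 2 holds and $\mathbb E[y_t\mid x_t]=s_t^\top\theta^*$, it also satisfies Theorem 3.2(a).*

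The proof is in Appendix B.5. The limit is exactly $\mathcal N(\theta^*,\alpha\Gamma)$ whatever the shape or heteroscedasticity of the noise.

#### 5.2.2 General Markovian LSA

All our positive results use a conditional model for the responses. We now show that without structure of some kind, no algorithm can avoid the bias.

Consider scalar LSA with $A(x_t)=-(2+z_t)/3$ and $b(x_t)=1/3$, where $z_t=\pm1$. Let $(h_t)$ be a stationary symmetric Markov chain on $\{\pm1\}$ with $\mathbb E[h_th_{t+1}]=\lambda\in[0,1)$. Given this chain, let the $z_t$ be independent with means $u+\delta h_t$, where $|u|+|\delta|<1$. Then $x_t=(h_t,z_t)$ is a four-state chain satisfying the assumptions of [1], and $\theta^*=1/(2+u)$. The observations are independent when $\delta=0$.

Consider any algorithm, possibly randomized, that observes only $(A(x_t),b(x_t))$. Let $f_n(z_1,\dots,z_n)$ be its expected output after $n$ observations, where $z_1$ denotes the most recent one. We say that it *forgets geometrically* if
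$$
\|f_{n+1}-f_n\|_{L^2}\le C\varrho^n\quad\text{for some }\varrho\in(0,1)
$$
when the $z_i$ are independent fair signs. LSA with a constant stepsize in $(0,1]$ has this property, as does every fixed RR combination of such runs.

**Theorem 5.4.** *If an algorithm forgets geometrically, its asymptotic bias $\lim_n\mathbb Ef_n-\theta^*$ exists for all small $|u|+|\delta|$. Suppose the bias vanishes for $\delta=0$ and all small $u$. Then, for all but finitely many $\lambda\in[0,1)$, it is nonzero for $u=0$ and all sufficiently small $\delta>0$.*

The proof is in Appendix B.6. No such algorithm is therefore unbiased on all four-state chains, even if we restrict attention to arbitrarily fast mixing.

## 6 Conclusion

For canonical generalized linear models, a constant stepsize need not introduce bias or an unknown stationary law. For Markovian logistic regression, one randomized recursion gives consistent inference at every stepsize. For bounded responses, a short series of recursions gives nearly efficient finite-sample inference from adaptive data. For general Markovian LSA, bias is an unavoidable consequence of geometric forgetting.

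The positive results require a correctly specified model, and Theorem 5.1 also requires bounded responses and a warm start. Removing the last two requirements is a natural next step.

## Appendix A. Properties of the Update

Throughout, $\varphi$ is the standard Gaussian density. We use the coordinates $\xi=G^{-1/2}(\theta-\theta^*)$ and $g_t=G^{1/2}s_t$. Then $s_t^\top\theta=\eta_t+g_t^\top\xi$ and $\|g_t\|^2=a_t$. In this appendix we drop the index $t$.

**Lemma A.1.** *Let $\xi\sim\varphi$ and $y\sim p(\cdot\mid\eta)$ be independent. Put $\zeta=\xi+gy$, draw $\tilde y\sim q(\cdot\mid\eta+g^\top\zeta)$, and set $\xi'=\zeta-g\tilde y$. Then $(\xi',\tilde y)$ has the same law as $(\xi,y)$.*

*Proof.* The joint density of $(\zeta,y)$ is
$$
\varphi(\zeta-gy)\,e^{\eta y-\psi(\eta)}=\varphi(\zeta)e^{-\psi(\eta)}\exp\big((\eta+g^\top\zeta)y-ay^2/2\big).
$$
Hence $\tilde y$ is drawn from the conditional law of $y$ given $\zeta$. So $(\zeta,\tilde y)$ and $(\zeta,y)$ have the same law. ∎

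Since $\eta+g^\top\zeta=s^\top\theta+ay$, this is one stage of (2.1), and it does not use $\theta^*$.

**Lemma A.2.** *Suppose $h$ is supported in $[0,1]$, and let $z,x,\omega$ be real.*

*(i) The density $q(y\mid\cdot)$ is holomorphic on the strip of half-width $\pi$ around the real axis. For $|\omega|\le2$, $\int|q(y\mid z+i\omega)|\,h(dy)\le e^{\omega^2/4}$.*

*(ii) $\int q(y\mid z+x)^Kq(y\mid z)^{1-K}h(dy)\le e^{K^2x^2/8}$.*

*(iii) The variance $V$ of $q(\cdot\mid\eta+x)$ satisfies $V\le1/4$ and $|V-\psi''(\eta)|\le|x|+a$.*

*Proof.* Let $Z(z)$ be the normalizer of $q(\cdot\mid z)$.

(i) For $|\omega|<\pi$ we have $\operatorname{Re}e^{i\omega(y-1/2)}\ge\cos(\omega/2)$. Hence $|Z(z+i\omega)|\ge Z(z)\cos(\omega/2)$. Now use $\cos r\ge e^{-r^2}$ for $|r|\le1$.

(ii) With $F=\log Z$, the logarithm of the integral is $F(z+Kx)-KF(z+x)+(K-1)F(z)$. Since $F''\le1/4$, this is at most $K(K-1)x^2/8$.

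(iii) The ratio $q(y\mid\eta+x)/p(y\mid\eta)$ lies between $e^{-(|x|+a)}$ and $e^{|x|+a}$. A variance equals $\min_c\mathbb E(y-c)^2$, so the two variances are comparable within the same factors. Both are at most $1/4$, which gives the claim. ∎

**Lemma A.3 (Triangular truncation).** *The strictly upper, or strictly lower, triangular part of an $N\times N$ matrix $M$ has norm at most $\lceil\log_2N\rceil\|M\|$.*

*Proof.* This is classical. Halving the index set recursively splits the triangular part into $\lceil\log_2N\rceil$ layers. Each layer consists of submatrices of $M$ with disjoint rows and disjoint columns, so it has norm at most $\|M\|$. ∎

For $v\in\mathbb R^d$ define
$$
\mathcal M_v(f)=\int\min\{\varphi(\xi),\varphi(\xi+v)\}\,\big(f(\xi+v)-f(\xi)\big)^2d\xi.
$$

**Lemma A.4.** *If $U$ is uniform on the centered ball of radius $\delta\le1$, then $\mathbb E\mathcal M_U(f)\ge c_d\,\delta^2\operatorname{Var}_\varphi(f)$.*

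*Proof.* The left side is twice the Dirichlet form of the Metropolis chain with increment $U$. We use the following consequence of Gaussian isoperimetry and Cheeger's inequality; see [22]. Suppose a $\varphi$-reversible kernel has transition laws at total variation distance at most $1-\gamma$ whenever the starting points are within distance $\ell\le1$. Then its Poincaré gap is at least $c\gamma^2\ell^2$.

Let $\|x-x'\|\le\delta/8$. Consider the ball of radius $\delta/8$ centered at $x-(\delta/2)x/\|x\|$, with any direction used if $x=0$. Its points are within distance $\delta$ of both $x$ and $x'$. If $\|x\|\ge\delta/2$, their norms are at most $\min(\|x\|,\|x'\|)$. Otherwise their norms are at most $1$. In both cases they are accepted with probability at least $1/2$ from either starting point. We may therefore take $\gamma=8^{-d}/2$ and $\ell=\delta/8$. ∎

## Appendix B. Delayed Proofs

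### B.1 Proof of the Exact Law (Theorem 3.1)

The claim holds at $t=0$. Suppose it holds at $t-1$, and condition on $(s_t,\mathcal H_t)$. By the induction hypothesis and Assumption 1, the variables $\xi_{t-1}^1,\dots,\xi_{t-1}^K,y_t^0$ are then independent, with laws $\varphi,\dots,\varphi,p(\cdot\mid\eta_t)$.

Stage $k$ replaces $(\xi_{t-1}^k,y_t^{k-1})$ by $(\xi_t^k,y_t^k)$. By Lemma A.1 it preserves this product law. Hence the conditional law of $(\xi_t^k)_{k\le K}$ is $\varphi^{\otimes K}$, which does not depend on the conditioning. ∎

### B.2 Proof of the CLT (Theorem 3.2)

**Part (a).** Let $T_x$ be the kernel of one update of $\xi$ given $x_t=x$. It preserves $\varphi$ by Lemma A.1. Thus
$$\mathcal D_x(f)=\|f\|^2_{L^2(\varphi)}-\|T_xf\|^2_{L^2(\varphi)}$$
is a nonnegative quadratic form bounded by $\|f\|^2_{L^2(\varphi)}$. Write $p_y=p(y\mid\eta)$. By Jensen's inequality,
$$
\mathcal D_x(f)\ge\mathbb E\operatorname{Var}(f(\xi')\mid\zeta)=\int\frac{p_0\varphi(\zeta)\,p_1\varphi(\zeta-g)}{p_0\varphi(\zeta)+p_1\varphi(\zeta-g)}\big(f(\zeta)-f(\zeta-g)\big)^2d\zeta\ge p_0p_1\mathcal M_g(f).
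$$

Let $r$ be the radius of the ball in Assumption 2. On that ball $p_0p_1$ is bounded below. The corresponding part of the law of $g$ dominates a multiple of the uniform law on the ball of radius $\min\{1,r\sqrt{\alpha\lambda_{\min}(\Gamma)}\}$. For $\alpha\le1$ this multiple is bounded below. Lemma A.4 gives
$$
\int\mathcal D_x(f)\,\pi(dx)\ge\gamma_\alpha\operatorname{Var}_\varphi(f),\tag{B.1}
$$
where $0<\gamma_\alpha\le1$ for every $\alpha$, and $\gamma_\alpha\ge c\alpha$ for $\alpha\le1$.

The chain $Z_t=(x_{t+1},\xi_t)$ has invariant law $\pi\otimes\varphi$ and kernel $Qf(x,\cdot)=T_x[(Pf)(x,\cdot)]$. Let $f\in L^2(\pi\otimes\varphi)$ have mean zero. Write $f=f_0+f_1$, where $f_0(\xi)=\int f(x,\xi)\pi(dx)$, and put $\mathcal D(f)=\int\mathcal D_x(f(x,\cdot))\pi(dx)$. Since $Pf=f_0+Pf_1$,
$$
\|f\|^2-\|Qf\|^2\ge(1-\rho^2)\|f_1\|^2+\mathcal D(Pf).\tag{B.2}
$$
By (B.1),
$$\gamma_\alpha\|f_0\|^2\le\mathcal D(f_0)\le2\mathcal D(Pf)+2\|f_1\|^2.$$
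Hence $\gamma_\alpha\|f\|^2\le2\mathcal D(Pf)+3\|f_1\|^2$, and (B.2) yields
$$
\|Qf\|^2\le(1-\delta_\alpha)\|f\|^2,\qquad\delta_\alpha=\gamma_\alpha(1-\rho^2)/3.\tag{B.3}
$$
The adjoint of $Q$ satisfies the same bound. The initial $\chi^2$ divergence is $\exp(\|m-\theta^*\|_{G^{-1}}^2)-1$. This proves (a), even for the joint law of $Z_t$.

**Part (b).** The law of $Z_t$ converges in total variation, so it suffices to treat the stationary chain. Put $\Delta_t=\theta_t-\theta^*$. This has mean zero by Theorem 3.1. By (B.3), the function $F=(\mathrm{Id}-Q)^{-1}(G^{1/2}\xi)$ belongs to $L^2$, and
$$
\sum_{t=1}^T\Delta_{t-1}=\sum_{t=1}^T\big(F(Z_t)-QF(Z_{t-1})\big)+F(Z_0)-F(Z_T).
$$
The summands on the right and $M_t:=s_t(y_t^1-\bar q_t)$ are stationary, ergodic, square-integrable martingale differences. Their common filtration is generated by $\theta_0$, the states up to time $t+1$, and the real and synthetic labels up to time $t$.

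Also $\max_{t\le T}\|F(Z_t)\|=o_{\mathbb P}(\sqrt T)$. The martingale functional CLT now gives (b). For $\Xi=0$ and $u\ne0$, the variance in direction $u$ is $\|u^\top F\|^2-\|Q(u^\top F)\|^2$, which is positive by (B.3).

**Part (c).** Put $H_t=I_ts_ts_t^\top$ and $R_t=s_t(\bar q_t-\sigma(\eta_t))-H_t\Delta_{t-1}$. The update can be written as
$$
H\Delta_{t-1}+M_t=s_t(y_t-\sigma(\eta_t))-(H_t-H)\Delta_{t-1}-R_t-G^{-1}(\theta_t-\theta_{t-1}).
$$
The first term on the right has asymptotic covariance $H$, and the last one telescopes. It suffices to show that each coordinate of the other two terms has asymptotic variance $O(\alpha)$.

Taking expectations in the identity gives $\mathbb ER_t=0$. Taylor's theorem gives $\|R_t\|\le\|s_t\|(a_t+(s_t^\top\Delta_{t-1})^2)$, so $\mathbb E\|R_t\|^2=O(\alpha^2)$. By (B.3), the covariance of $R$ at lag $l\ge1$ is $O(\alpha^2(1-\delta_\alpha)^{(l-1)/2})$. The sum over $l$ is $O(\alpha)$.

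A coordinate of $(H_t-H)\Delta_{t-1}$ equals $f(Z_{t-1})$ for some $f$ with $f_0=0$ and $\|f\|^2=O(\alpha)$. Let $\hat f=(\mathrm{Id}-Q)^{-1}f$. By (B.2),
$$
\|f\|\,\|\hat f_1\|\ge\langle f,\hat f\rangle\ge\tfrac12\big(\|\hat f\|^2-\|Q\hat f\|^2\big)\ge\tfrac12(1-\rho^2)\|\hat f_1\|^2.
$$
The asymptotic variance is therefore at most $2\langle f,\hat f\rangle\le4\|f\|^2/(1-\rho^2)=O(\alpha)$. ∎

### B.3 Proof of the Finite-Sample Bound (Theorem 5.1)

By Theorem 3.1, the output is exactly Gaussian when $m=\theta^*$. We show that, given the data, it barely depends on $m$. To do so we propagate the gradient of a test function backward in time. The main difficulty is that resampling a label produces finite differences instead of derivatives. Step 2 compares the two.

Set
$$
N=nK,\quad L=\lceil\log_2N\rceil,\quad\tau=\alpha B=\frac{1+\varepsilon}K,\quad\bar\tau=2\Lambda\tau,\quad a=\alpha R^2,\quad\beta^2=2a(1+K^2\bar\tau).
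$$
Define the constants $\kappa=\varepsilon^2/(324\Lambda)$, $\omega=\kappa^4/9$ and $r=\omega/\sqrt{8\Lambda}$.

We have $\bar\tau\le3\Lambda/K$ and $\beta^2K^2\le16\Lambda R^2K^4/n$. For large $C$, the hypotheses therefore give
$$
13\beta K\le\kappa,\qquad\bar\tau L+2a\le\omega/2,\qquad1/K\le\kappa^2/3.\tag{B.4}
$$
In Steps 1–4 we condition on data in $\mathcal E$. Then $a_t\le a$, and every block satisfies
$$\sum_tg_tg_t^\top\preceq\bar\tau\,\mathrm{Id},\qquad\sum_tI_tg_tg_t^\top\succeq\tau\,\mathrm{Id}.$$

**Step 1: the backward equation.** Number the pairs $(t,k)$ lexicographically by $i=1,\dots,N$. For $i=(t,k)$, let
$$
X_{i-1}=\big(\xi_t^1,\dots,\xi_t^{k-1},\ \xi_{t-1}^k+g_ty_t^{k-1},\ \xi_{t-1}^{k+1},\dots,\xi_{t-1}^K\big),
$$
and let $X_N=(\xi_n^k)_{k\le K}$. Let $\delta_1,\dots,\delta_K$ be the standard basis of $\mathbb R^K$, with $\delta_{K+1}=0$. Put
$$c_i=\delta_k\otimes g_t,\qquad j_i=(\delta_k-\delta_{k+1})\otimes g_t.$$
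Then (2.1) becomes the Markov chain
$$
Y_i\sim q_t(\cdot\mid\eta_t+c_i^\top X_{i-1}),\qquad X_i=X_{i-1}-Y_ij_i+b_i.
$$
The deterministic vector $b_i$ inserts the next observed response when $k=K$ and $t<n$, and it is zero otherwise.

Let $v\in\mathbb R^{Kd}$ consist of $K$ copies of $G^{-1/2}(m-\theta^*)$. Fix $\lambda\in[0,1]$ and start from $(\xi_0^k)_k\sim\mathcal N(\lambda v,\mathrm{Id})$. Write $\mathbb E_i$ for conditional expectation given $X_0,Y_1,\dots,Y_i$, and $\|\cdot\|_2$ for the $L^2$ norm of a random scalar or vector.

Fix a measurable $f:\mathbb R^d\to[0,1]$. Define
$$u_N(x)=\mathbb Ef\Big(\sum_kx^k+Z\Big),$$
and let $u_i(x)$ be the expectation of $u_N(X_N)$ when the chain starts from $x$ at step $i$. These functions are smooth with bounded gradients, and they do not depend on $\lambda$. Put $w_i=\nabla u_i(X_i)$. Differentiating the one-step recursion for $u_{i-1}$ gives
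$$
w_{i-1}=\mathbb E_{i-1}w_i-c_iD_i,\qquad D_i=-\operatorname{Cov}_{i-1}\big(Y_i,u_i(X_i)\big).\tag{B.5}
$$

**Step 2: finite differences are close to derivatives.** Let $V_i=\operatorname{Var}_{i-1}(Y_i)$ and $J_i=j_i^\top w_i$.

**Claim.** *We have $|J_i|\le1$ and*
$$
\|D_i-V_iJ_i\|_2\le\kappa\big(\|J_i\|_2+e^{-K}\big).\tag{B.6}
$$

*Proof.* Write $j=j_i$. We have $\|j\|^2\le2a$ and $\sum_l(c_l^\top j)^2\le2aK^2\bar\tau$.

*Complex shifts.* Write $u_i(x+zj)$ as an integral over the future labels. For fixed labels, the shift changes the argument of the $l$-th label density by $z\,c_l^\top j$, and it moves the final state by $zj$. The $K$ components of $j$ sum to a vector of squared norm at most $a$. The Gaussian convolution defining $u_N$ therefore gives $|u_N(x+zj)|\le e^{a(\operatorname{Im}z)^2/2}$.

By Lemma A.2(i), $u_i(x+zj)$ extends holomorphically to a neighborhood of the strip $|\operatorname{Im}z|\le2/\beta$. On this strip,
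$$|u_i(x+zj)|\le e^{\beta^2(\operatorname{Im}z)^2/4}\le e.$$
By Cauchy's estimate, $\Phi(z):=\partial_zu_i(X_i+zj)$ satisfies
$$
|\Phi(z)|\le e\beta\le1\qquad\text{for }|\operatorname{Im}z|\le1/\beta.\tag{B.7}
$$
In particular $|J_i|=|\Phi(0)|\le1$.

*Real shifts.* For real $x$, translating $X_0$ by $xj$ while keeping the labels fixed translates $X_i$ by $xj$. Hence $\mathbb E|\Phi(x)|^2=\mathbb E[|\Phi(0)|^2\mathcal R]$. Here $\mathcal R$ is the likelihood ratio of the Gaussian shift, multiplied by the ratios of the label densities with arguments shifted by $-x\,c_l^\top j$, for $l\le i$.

The Gaussian ratio has $K$-th moment at most $e^{K^2x^2\|j\|^2/2}$. Successive conditioning and Lemma A.2(ii) then give $\mathbb E\mathcal R^K\le e^{K^2\beta^2x^2/2}$. Put $M=\|J_i\|_2+e^{-K}$. Hölder's inequality and $|\Phi(0)|\le1$ yield
$$
\|\Phi(x)\|_2\le M^{1-1/K}e^{K\beta^2x^2/4}\le eM\,e^{K\beta^2x^2/4}.\tag{B.8}
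$$

*Interpolation.* Consider the bounded holomorphic $L^2$-valued function $e^{-K\beta^2z^2/4}\Phi(z)$. By (B.8), its norm is at most $eM$ on the real line. By (B.7), its norm is at most $e^{K/4}\le Me^{5K/4}$ on the lines $|\operatorname{Im}z|=1/\beta$. The three-lines theorem gives
$$\|\Phi(z)\|_2\le e^{5/2}M\le13M\qquad\text{for }|z|\le1/(\beta K).$$
Cauchy's estimate then gives $\|\Phi'(x)\|_2\le26\beta KM$ for $x\in[-1,1]$. Integrating,
$$
\Big\|\sup_{x\in[-1,1]}|\Phi(x)-\Phi(0)|\Big\|_2\le52\beta KM.
$$

Finally, for an independent copy $Y'$ of $Y$ and a smooth function $F$,
$$
\operatorname{Cov}(Y,F(Y))=\tfrac12\mathbb E\Big[(Y-Y')^2\int_0^1F'\big(Y'+x(Y-Y')\big)dx\Big].
$$
Thus $D_i$ equals $V_i$ times an average of the derivative of $u_i$ in direction $j$ over the segment $\{X_{i-1}+b_i-xj:0\le x\le1\}$. This segment is contained in $\{X_i+xj:|x|\le1\}$. Since $V_i\le1/4$ and $13\beta K\le\kappa$, we obtain (B.6). ∎

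**Step 3: the label variances.** Let $\mathcal G$ be the event that $\|\xi^k\|\le r/\sqrt\alpha$ for every stage at the start of every block. Put $p_\lambda=\mathbb P(\mathcal G^c\mid\text{data})$.

Fix a block $(t_0,t_0+B]$ and a stage $k$. By Lemma A.2(iii), $|V_{(t,k)}-I_t|\le|g_t^\top\xi_{t-1}^k|+2a$. Moreover,
$$
g_t^\top\xi_{t-1}^k=g_t^\top\xi_{t_0}^k+\sum_{t_0<u<t}g_t^\top g_u\,(y_u^{k-1}-y_u^k).
$$
The Gram matrix $(g_t^\top g_u)$ of the block has norm at most $\bar\tau$, and the label differences lie in $[-1,1]$. On $\mathcal G$, Lemma A.3 and (B.4) give
$$
\Big(\sum_t(V_{(t,k)}-I_t)^2\Big)^{1/2}\le r\sqrt{\bar\tau/\alpha}+(\bar\tau L+2a)\sqrt B\le\omega\sqrt B.
$$
Hence at most $\omega B$ indices have $(V_{(t,k)}-I_t)^2>\omega$. Applying (5.2) to those indices shows that, on $\mathcal G$,
$$
\Big\|\sum_t(V_{(t,k)}-I_t)^2g_tg_t^\top\Big\|\le\bar\tau\big(\omega+\sqrt\omega+1/K\big)\le\kappa^2\bar\tau.\tag{B.9}
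$$

**Step 4: contraction over one block.** Obtain $\tilde w_i$ from $w_i$ by multiplying its $k$-th component by $(1+\varepsilon)^k$, for each $k$. For $i=(t,k)$ put
$$
\tilde D_i=(1+\varepsilon)^kD_i,\qquad\tilde J_i=(1+\varepsilon)^kJ_i=\tilde j_i^\top\tilde w_i,\qquad\tilde j_i=\Big(\delta_k-\frac{\delta_{k+1}}{1+\varepsilon}\Big)\otimes g_t.
$$
Equation (B.5) holds with $\tilde w$ and $\tilde D$ in place of $w$ and $D$.

Let a block consist of the steps $i_0<i\le i_1$, and put $W=\tilde w_{i_1}$. Regard $\tilde D$ and $\tilde J$ as vectors indexed by these steps. We use the following matrices:

- $\mathsf C$ and $\mathsf J$ have columns $c_i$ and $\tilde j_i$;
- $\mathsf V$ and $\mathsf I$ are diagonal, with entries $V_i$ and $I_t$;
- $\mathsf U$ is the strictly upper triangular part of $\mathsf J^\top\mathsf C$.

Only $\mathsf V$ is random. We have $\|\mathsf C\|\le\sqrt{\bar\tau}$ and $\|\mathsf J\|\le2\sqrt{\bar\tau}$, and Lemma A.3 gives $\|\mathsf U\|\le2\bar\tau L\le1$. Put
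$$\nu=(1+\varepsilon)^K\sqrt N\,\big(e^{-K}+\sqrt{p_\lambda}\big).$$
By (B.6), (B.9), and the bound $|J_i|\le1$ on $\mathcal G^c$,
$$
\|\tilde D-\mathsf V\tilde J\|_2\le\kappa\|\tilde J\|_2+\nu,\qquad\|\mathsf C(\mathsf V-\mathsf I)\tilde J\|_2\le\sqrt{\bar\tau}\,\big(\kappa\|\tilde J\|_2+\nu\big).\tag{B.10}
$$

Iterating (B.5) gives $\tilde w_i=\mathbb E_i[W-\sum_{i<l\le i_1}c_l\tilde D_l]$. Consequently,
$$
\tilde J_i=\mathbb E_i\big[(\mathsf J^\top W-\mathsf U\tilde D)_i\big].\tag{B.11}
$$
Thus $\|\tilde J\|_2\le2\sqrt{\bar\tau}\|W\|_2+\|\tilde D\|_2$. By (B.10), $\|\tilde D\|_2\le\frac12\|\tilde J\|_2+\nu$. It follows that
$$
\|\tilde J\|_2\le4\sqrt{\bar\tau}\|W\|_2+2\nu,\qquad\|\tilde D\|_2\le2\sqrt{\bar\tau}\|W\|_2+2\nu.\tag{B.12}
$$

Substitute (B.11) into $\tilde w_{i_0}=\mathbb E_{i_0}[W-\mathsf C\tilde D]$ and use the tower property:
$$
\tilde w_{i_0}=\mathbb E_{i_0}\Big[(\mathrm{Id}-\mathsf C\mathsf I\mathsf J^\top)W+\mathsf C\mathsf I\mathsf U\tilde D-\mathsf C(\mathsf V-\mathsf I)\tilde J-\mathsf C(\tilde D-\mathsf V\tilde J)\Big].
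$$
By (B.10), (B.12) and $\|\mathsf I\|\le1/4$, the last three terms have total $L^2$ norm at most
$$\bar\tau(\bar\tau L+8\kappa)\|W\|_2+4\nu\le\frac{\varepsilon^2}{12K}\|W\|_2+4\nu.$$

For the first term, let $\mathsf S=\sum_k\delta_k\delta_{k+1}^\top$, which has norm at most one. Then
$$
\mathsf C\mathsf I\mathsf J^\top=\Big(\mathrm{Id}-\frac{\mathsf S}{1+\varepsilon}\Big)\otimes\sum_tI_tg_tg_t^\top.
$$
The second factor is symmetric, with eigenvalues $\mu\in[\tau,1]$. On the eigenspace of $\mu$, the norm of $\mathrm{Id}-\mathsf C\mathsf I\mathsf J^\top$ is at most $1-\mu+\mu/(1+\varepsilon)\le1-\varepsilon/K$. Therefore
$$
\|\tilde w_{i_0}\|_2\le\Big(1-\frac{\varepsilon-\varepsilon^2/12}K\Big)\|\tilde w_{i_1}\|_2+4\nu.
$$

Each of the $K$ components of $w_N$ has norm at most one, so $\|\tilde w_N\|\le\sqrt K(1+\varepsilon)^K$. Iterate over the $K^2$ blocks and use $\log(1+\varepsilon)\le\varepsilon-\varepsilon^2/3$. This gives
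$$
\|w_0\|_2\le\sqrt K\,e^{-\varepsilon^2K/4}+4K^2\nu.\tag{B.13}
$$

**Step 5: averaging over the data.** When $\lambda=0$, Theorem 3.1 says that every $\xi_t^k$ is standard Gaussian. For large $C$ we have $d\le r^2/(4\alpha)$. Gaussian concentration then gives the unconditional bound $\mathbb P_0(\mathcal G^c)\le K^3e^{-r^2/(8\alpha)}$.

The joint laws of the data and the run for $\lambda$ and for $0$ differ only in the initial Gaussian. Their likelihood ratio has second moment at most $e^{\|v\|^2}$, where $\|v\|^2\le1/(C\alpha)$. Since $1/\alpha\ge CK^3/2$, the Cauchy–Schwarz inequality gives, for large $C$,
$$
\mathbb Ep_\lambda\le K^{3/2}\exp\Big(\frac1{2C\alpha}-\frac{r^2}{16\alpha}\Big)\le e^{-2K}.
$$

Given data in $\mathcal E$, the derivative of $\mathbb Eu_0(X_0)$ with respect to $\lambda$ is $v^\top\mathbb Ew_0$, and $\|v\|\le\sqrt n$. Integrate (B.13) over $\lambda\in[0,1]$ and over the data, using $\mathbb E\sqrt{p_\lambda}\le e^{-K}$. The expectations of $f(\sum_k\xi_n^k+Z)$ for $\lambda=1$ and $\lambda=0$ then differ by at most
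$$
\mathbb P(\mathcal E^c)+\sqrt{nK}\,e^{-\varepsilon^2K/4}+8nK^{5/2}e^{-K/2}.
$$
As $C\log n\le K\le n$, the last two terms sum to at most $e^{-\varepsilon^2K/5}$. The bound is uniform in $f$. Finally, $\hat\theta=\theta^*+K^{-1}G^{1/2}(\sum_k\xi_n^k+Z)$ has law $\mathcal N(\theta^*,\Sigma_n)$ when $\lambda=0$. ∎

### B.4 Proof of Corollary 5.2

We show that $\mathbb P(\mathcal E^c)\le e^{-K}$ with $\Lambda=C_0\Lambda_0$ and $R^2=C_0\Lambda_0(d+K)$, where $C_0$ denotes a sufficiently large absolute constant. Fix a $1/4$-net of the unit sphere with at most $9^d$ points. The norm of a symmetric matrix is at most twice the maximum absolute value of its quadratic form on this net.

**Case (a).** For a fixed index set $A$ and unit vector $u$, successive conditioning gives
$$\mathbb E\exp\Big(\sum_{t\in A}(u^\top\bar s_t)^2/\Lambda_0\Big)\le2^{|A|}.$$
A block has at most $(eB/l)^l$ subsets of size $l$. By Markov's inequality and a union bound, with probability at least $1-Be^{-3K}$, all nonempty subsets $A$ of the block satisfy
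$$
\Big\|\sum_{t\in A}\bar s_t\bar s_t^\top\Big\|\le2\Lambda_0\Big(|A|\log\frac{2eB}{|A|}+3d+3K\Big)\le C_0\Lambda_0\big(\sqrt{|A|B}+d+K\big).\tag{B.14}
$$
Since $B\ge K(d+K)$, this implies (5.2). The first inequality with $|A|=1$ also gives $\|\bar s_t\|\le R$.

The variables $I_t(u^\top\bar s_t)^2$ are conditionally sub-exponential given $\mathcal H_t$. Apply Bernstein's inequality for martingales, in decreasing order of $t$, and take a union bound over the net. The sum $\sum_tI_t\bar s_t\bar s_t^\top$ differs in norm from the sum of its conditional means by more than $\varepsilon B$ with probability at most
$$2\cdot9^de^{-c\varepsilon^2B/\Lambda_0^2}\le e^{-3K}.$$
Outside this event (5.1) holds. A union bound over the blocks completes this case.

**Case (b).** Let $\ell=\lceil3t_{\rm mix}K\rceil$, and split each block into residue classes modulo $\ell$. A class of size $B'$ is within total variation distance $B'e^{1-3K}$ of an independent sample. Also $B'\ge B/(2\ell)\ge C(d+K)K/8$. The argument for (a) therefore applies to each class, and the total failure probability is at most $5ne^{-3K}\le e^{-K}$.

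Summing over the classes gives (5.1). By the Cauchy–Schwarz inequality, summing (B.14) over the classes gives the bound $C_0\Lambda_0(\sqrt{|A|B}+\ell(d+K))$. This implies (5.2), because $\ell(d+K)\le B/K$. ∎

### B.5 Proof for Linear Regression (Proposition 5.3)

Condition on $(s_t,\mathcal H_t)$, and suppose $\theta_{t-1}\sim\mathcal N(\theta^*,G)$ is independent of $y_t$. It suffices to treat the case in which the update is performed.

The variable $u$ has density proportional to $e^{\eta_tu-a_tu^2/2}$. It is independent of $\theta_{t-1}-uGs_t$, which the update leaves unchanged. The joint density of $(u,b)$ is proportional to
$$e^{\eta_tu}\,b\,e^{-a_tb^2/2}\,\mathbf 1\{|u|<b\}.$$
Given $b$, the pair $(u,\chi)$ thus has density proportional to $e^{\eta_tu}(1+\chi\eta_t)$ on $[-b,b]\times\{\pm1\}$.

Join these two intervals at their endpoints to form a circle, on which the reflected motion is rotation at unit speed. Let $\mu$ be the probability density on the circle proportional to $e^{\eta_tu}$. It is continuous and piecewise smooth, and the density of $(u,\chi)$ is $\mu+\mu'$. After an exponential time, the density at $x$ is
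$$
\int_0^\infty e^{-r}(\mu+\mu')(x-r)\,dr=\mu(x).
$$
Hence $u'$ has the same law as $u$. The induction in Appendix B.1 proves the first assertion.

For convergence it suffices to prove (B.1), since the rest of that argument uses only the invariance of $\varphi$ under $T_x$. The update is skipped with probability $1/2$, so
$$
\mathcal D_x(f)=\mathbb E\operatorname{Var}(f(\xi')\mid\xi)\ge\tfrac14\,\mathbb E\big[(f(\xi')-f(\xi))^2\mid\text{not skipped}\big].
$$
If $|\eta_t|\le1/2$, each sign has probability at least $1/4$. Of two points at distance at most one, the one with larger absolute value then moves to the other with density at least $1/(4e)$. Therefore
$$\mathcal D_x(f)\ge\frac1{16e}\int_0^1\mathcal M_{rg}(f)\,dr.$$
Restrict to $r\in[\frac12,1]$ and to covariates in a small ball around the origin. Lemma A.4 now gives (B.1). ∎

### B.6 Proof of the Converse (Theorem 5.4)

Expand $f_n=\sum_{S\subseteq\{1,\dots,n\}}\hat f_n(S)\prod_{i\in S}z_i$. Choose $r>0$ with $\varrho\sqrt{1+r^2}<1$. By Parseval's identity and the Cauchy–Schwarz inequality,
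$$
\sum_S|\hat f_{n+1}(S)-\hat f_n(S)|\,r^{|S|}\le C\varrho^n(1+r^2)^{(n+1)/2}.
$$
The right side is summable. Hence the coefficients converge, in this weighted $\ell^1$ norm, to limits $\hat f(S)$. For $|u|+|\delta|\le r$ it follows that
$$
\lim_n\mathbb Ef_n=\sum_S\hat f(S)\,\mathbb E\prod_{i\in S}(u+\delta h_i).\tag{B.15}
$$

Since $\hat f_n(\{i,j\})=0$ for $n<j$, we also have $|\hat f(\{i,j\})|\le C'\varrho^j$ for $i<j$. Therefore
$$
W(\lambda)=\sum_{i<j}\hat f(\{i,j\})\,\lambda^{j-i}
$$
is holomorphic on the disc $|\lambda|<1/\varrho$.

For $\delta=0$, unbiasedness and (B.15) give $\sum_S\hat f(S)u^{|S|}=1/(2+u)$ for all small $u$. Comparing coefficients yields $\hat f(\emptyset)=1/2$ and $W(1)=1/8$. In particular, $W$ has only finitely many zeros in $[0,1]$.

For $u=0$ we have $\theta^*=1/2$, $\mathbb Eh_i=0$ and $\mathbb E[h_ih_j]=\lambda^{|i-j|}$. By (B.15), the bias is $\delta^2W(\lambda)+O(\delta^3)$. Whenever $W(\lambda)\ne0$, this is nonzero for all sufficiently small $\delta>0$. ∎
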